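# A SHORT CONVERGENCE PROOF FOR THE GENERALIZED PROXIMAL POINT METHOD WITH DATA APPROXIMATION IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The convergence theorem of Kaplan and Tichatschke for proximal methods with successive approximation of a monotone variational inequality is given a short proof. Their conditions on the regularizing functional, the data approximation and the summability of errors are kept, while their local hemi-boundedness condition is dropped. The iterates are bounded and their weak limit points are solutions. Weak and strong convergence follow under the same additional hypotheses as in the original theorem. The proof consists essentially of one energy estimate and one test at a midpoint.

*Mathematics Subject Classification.* 65J20, 65K10, 90C25, 90C48.

*Key words and phrases.* Variational inequalities, maximal monotone operators, proximal point methods, Bregman distance, weak regularization.

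## 1. INTRODUCTION

Let $X$ be a real Hilbert space, $X'$ its dual and $\langle\cdot,\cdot\rangle$ the pairing between them. Given a closed convex set $K\subset X$ and a maximal monotone operator $\mathcal Q:X\to2^{X'}$, we study the problem

$$\textbf{(P)}\qquad \text{find } x^*\in K \text{ and } q^*\in\mathcal Q(x^*) \text{ with }\ \langle q^*,x-x^*\rangle\ge0\quad\forall x\in K.$$

The proximal point method for (P) goes back to MARTINET [13] and ROCKAFELLAR [17]. Three of its extensions are relevant here:

- non-quadratic regularization by Bregman distances (cf. [4], [5], [6]);
- degenerate regularization, acting for instance only on a subspace (cf. [2], [7], [12]);
- approximation of the problem data in the course of the iteration (cf. [8], [11]).

KAPLAN and TICHATSCHKE [9] combined all three in the *generalized proximal point method* (GPP-method). See also their later paper [10] on Bregman-type distances and enlargements. The main result of [9], Theorem 1, allows the regularizing functional to degenerate in those directions in which the approximating operators have a reserve of monotonicity.

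Our aim is to prove all three parts of that theorem more simply. The simplest complete proof known to us is the one in [9]. We keep its classical order (a priori estimate, identification of weak limit points, uniqueness), but most of its work turns out to be avoidable.

- In [9], the implication from a Minty-type inequality to (P) is a separate lemma. It requires an auxiliary strongly monotone inclusion, a weak limit along a segment and local hemi-boundedness of the operator. We test at a single midpoint instead, and hemi-boundedness is not needed.
- The a priori estimate in [9], formulas (3.6)–(3.17), splits the increment of a Lyapunov function into four terms and uses several Young inequalities with tuned parameters. We treat all approximation errors as one perturbation of one pairing, and no parameter has to be tuned.
- The reserve of monotonicity is used up in [9] to control the step length. A second estimate, (3.23)–(3.25), is then needed for strong convergence. We keep the reserve in the remainder of the first estimate. It controls the step length, disposes of the degenerate directions in the uniqueness argument, and yields strong convergence in one line.

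Several ingredients are borrowed. Our Lyapunov function is that of [9], up to the weight of its quadratic term and an additive constant. The three-point identity is from CHEN and TEBOULLE [5], the scalar recursion is of a standard type (cf. [16]), and the uniqueness argument is the Bregman form of OPIAL's [15]. A monotonicity term is carried both in the Lyapunov function and in the remainder by BÙI and COMBETTES [4, Proposition 2.5], who work with exact data. The midpoint test is a variant of MINTY's device [14], and a midpoint plays a similar role in the treatment of principal sections by BRÉZIS [3, Chapter II].

Section 2 states the method and the assumptions, and Section 3 contains the proof. No result of [9] is used. Apart from elementary Hilbert space facts, the proof relies only on the following classical theorem (see [1, Proposition 22.11]): *a maximal monotone, strongly monotone operator from $X$ to $2^{X'}$ is surjective.*

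## 2. GENERALIZED PROXIMAL POINT METHOD

We write $D(\cdot)$ for the domain of an operator and $\rightharpoonup$ for weak convergence. A weak limit point is the limit of a weakly convergent subsequence. The normality operator of $K$ is
$$\mathcal N_K(y)=\{z\in X':\langle z,y-x\rangle\ge0\ \ \forall x\in K\}\quad (y\in K),\qquad \mathcal N_K(y)=\emptyset\quad (y\notin K).$$
Thus the solution set $X^*$ of (P) is the set of zeros of $\mathcal Q+\mathcal N_K$. The assumptions are numbered as in [9] and are quoted as (1-i), (2-i), and so on.

**Assumption 1.**

(i) The set $C=D(\mathcal Q)\cap K$ is convex;

(ii) $\mathcal Q+\mathcal N_K$ is maximal monotone;

(iii) $X^*\ne\emptyset$.

In [9], condition (1-i) also requires the restriction of $\mathcal Q$ to $K$ to be locally hemi-bounded on $C$.

The data are approximated by closed convex sets $K^k$ and monotone operators $\mathcal Q^k$, and we put $C^k=D(\mathcal Q^k)\cap K^k$. The regularizing functional $h:X\to\mathbb R\cup\{+\infty\}$ is convex and is Gâteaux differentiable on a set $\hat K$ containing $K$ and all $K^k$. Its Bregman distance is
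$$D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle\ge0\qquad(x,y\in\hat K).$$
The control parameters satisfy
$$\delta_k\ge0,\qquad \delta_k\to0,\qquad 0<\chi_k\le\bar\chi<\infty. \tag{2.1}$$

**GPP-method.** Start from any $x^1\in\hat K$. Step $k$ is Problem $(\mathrm P^k)$: find $x^{k+1}\in K^k$ and $q^k\in\mathcal Q^k(x^{k+1})$ with
$$\big\langle q^k+\chi_k\big(\nabla h(x^{k+1})-\nabla h(x^k)\big),\,x-x^{k+1}\big\rangle\ge-\delta_k\|x-x^{k+1}\|\quad\forall x\in K^k. \tag{2.2}$$

Let $\mathcal B:X\to X'$ be linear, continuous, symmetric and monotone. Then $|x|=\langle\mathcal Bx,x\rangle^{1/2}$ is a seminorm on $X$.

**Assumption 2.**

(i) $\nabla h$ is Lipschitz continuous on $\hat K$.

(ii) For every $k$ we have $C^k\neq\emptyset$ and
$$\langle p-p',x-y\rangle\ge|x-y|^2\qquad\forall x,y\in C^k,\ p\in\mathcal Q^k(x),\ p'\in\mathcal Q^k(y).$$

(iii) There are $\tilde\chi>0$ and $m>0$ with $2\bar\chi\tilde\chi<1$ and
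$$\tfrac12\tilde\chi\,|x-y|^2+D_h(x,y)\ge m\|x-y\|^2\qquad\forall x,y\in\hat K.$$

(iv) Every operator $\mathcal Q^k+\mathcal N_{K^k}+\chi_k\nabla h$ is maximal monotone.

(v) For every $w\in C$ there are points $w^k\in C^k$ and a compact set $\Lambda(w)\subset\mathcal Q(w)$ with
$$w^k\rightharpoonup w,\qquad \inf_{p\in\mathcal Q^k(w^k)}\operatorname{dist}_{X'}(p,\Lambda(w))\to0.$$

(vi) Non-negative sequences $\{\varphi_k\}$, $\{\sigma_k\}$ are given with $\sum_k(\varphi_k+\sigma_k)/\chi_k<\infty$. For some pair $(x^*,q^*)$ satisfying (P), there are $w^k\in C^k$, $p^k\in\mathcal Q^k(w^k)$ and constants $c_1,c_2\ge0$ such that, for large $k$,
$$\|w^k-x^*\|\le c_1\varphi_k,\qquad\|p^k-q^*\|_{X'}\le c_2\sigma_k.$$

(vii) For the same pair there is $c_3\ge0$ such that every sequence $v^k\in C^k$ admits points $z^k\in K$ with
$$\langle q^*,z^k-v^k\rangle\le c_3\big(1+\|v^k-x^*\|^2\big)\varphi_k.$$

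(viii) If $v^k\in C^k$ for all $k$, then all weak limit points of $\{v^k\}$ lie in $C$.

We add three comments.

- Condition (2-v) asks only for weak convergence of $\{w^k\}$, so norm convergence is included.
- We call a solution *approximable* if (2-vi) and (2-vii) hold with it in the role of $x^*$. The constants and the auxiliary points may depend on the solution. Assumption 2 provides one approximable solution.
- Since $\bar\chi^{-1}>\tilde\chi/2$, condition (2-iii) implies
$$\Delta(x,y):=D_h(x,y)+\bar\chi^{-1}|x-y|^2\ \ge\ m\|x-y\|^2\qquad\forall x,y\in\hat K. \tag{2.3}$$
It will be used only in this form.

## 3. CONVERGENCE RESULTS

Throughout this section, Assumptions 1 and 2 and relation (2.1) are in force. We abbreviate
$$g^k=\nabla h(x^{k+1})-\nabla h(x^k).$$

**Lemma 1.** *Each Problem $(\mathrm P^k)$ is solvable. Any solution $x^{k+1}$ lies in $C^k$ and satisfies*
$$\big\langle p+\chi_kg^k+\mathcal B(x^{k+1}-w),\,x^{k+1}-w\big\rangle\le\delta_k\|x^{k+1}-w\|\qquad\forall w\in C^k,\ p\in\mathcal Q^k(w). \tag{3.1}$$

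*Proof.* For $x,y\in C^k$ we have $\langle\nabla h(x)-\nabla h(y),x-y\rangle=D_h(x,y)+D_h(y,x)\ge D_h(x,y)$. Hence, by (2.3),
$$|x-y|^2+\chi_k\langle\nabla h(x)-\nabla h(y),x-y\rangle\ge\chi_k\Delta(x,y)\ge\chi_km\|x-y\|^2 .$$
In view of (2-ii), the maximal monotone operator in (2-iv) is therefore strongly monotone, and so it is surjective. A point at which it takes the value $\chi_k\nabla h(x^k)$ solves $(\mathrm P^k)$, even with $\delta_k=0$.

The inclusion $x^{k+1}\in C^k$ is part of $(\mathrm P^k)$. To get (3.1), put $x=w$ in (2.2) and use $\langle q^k-p,x^{k+1}-w\rangle\ge|x^{k+1}-w|^2$. $\square$

From now on $\{x^k\}$ is any sequence generated by the method.

**Lemma 2.** *Let $\sum_k\delta_k/\chi_k<\infty$, and let $u$ be an approximable solution. Then $\{x^k\}$ is bounded, $\{D_h(u,x^k)\}$ converges, and*
$$|x^k-u|\to0,\qquad\|x^{k+1}-x^k\|\to0.$$

*Proof.* Take $q^*,w^k,p^k$ from (2-vi) with $x^*=u$, and $z^k$ from (2-vii) with $v^k=x^{k+1}$. Let $k$ be large, and let $c$ denote various constants independent of $k$. Put
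$$\tau_k=\varphi_k+\sigma_k+\delta_k,\qquad \rho_k=1+\|x^k-u\|+\|x^{k+1}-u\|.$$
Then $\sum_k\tau_k/\chi_k<\infty$, and $\tau_k\to0$ because $\chi_k\le\bar\chi$.

We separate the exact terms in (3.1) from the errors:
$$y=x^{k+1}-u,\quad F=q^*+\chi_kg^k+\mathcal By,\qquad\quad d=w^k-u,\quad e=p^k-q^*-\mathcal Bd.$$
By (2-vi), $\|d\|$ and $\|e\|_{X'}$ are at most $c\tau_k$. By (2-i), $\|F\|_{X'}\le c\rho_k$, and clearly $\|y-d\|\le c\rho_k$. For $(w,p)=(w^k,p^k)$, inequality (3.1) reads $\langle F+e,y-d\rangle\le\delta_k\|y-d\|$. Hence
$$\langle F,y\rangle\le\langle F,d\rangle+(\delta_k+\|e\|_{X'})\|y-d\|\le c\,\tau_k\rho_k .$$
Since $\langle q^*,z^k-u\rangle\ge0$, condition (2-vii) gives
$$-\langle q^*,y\rangle\le\langle q^*,z^k-x^{k+1}\rangle\le c_3\varphi_k\rho_k^2 .$$
Adding these two inequalities and dividing by $\chi_k\le\bar\chi$, we obtain
$$\langle g^k,y\rangle+\bar\chi^{-1}|y|^2\le c\,\frac{\tau_k}{\chi_k}\,\rho_k^2. \tag{3.2}$$

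Now put
$$E_k=1+\Delta(u,x^k),\qquad t_k=D_h(x^{k+1},x^k)+\bar\chi^{-1}|x^k-u|^2 .$$
Expanding the definition of $D_h$ gives the three-point identity
$$\langle g^k,y\rangle=D_h(u,x^{k+1})-D_h(u,x^k)+D_h(x^{k+1},x^k).$$
So the left side of (3.2) equals $E_{k+1}-E_k+t_k$. Moreover, $\rho_k^2\le c(E_k+E_{k+1})$ by (2.3). With the summable sequence $\varepsilon_k=c\tau_k/\chi_k$, inequality (3.2) therefore yields
$$0\le t_k\le(1+\varepsilon_k)E_k-(1-\varepsilon_k)E_{k+1}. \tag{3.3}$$

Choose $k_0$ such that (3.3) and $\varepsilon_k<1$ hold for $k\ge k_0$. The products $\pi_k=\prod_{j=k_0}^{k-1}\frac{1-\varepsilon_j}{1+\varepsilon_j}$ have a positive limit, and $\pi_kE_k$ is non-increasing by (3.3). Thus $\{E_k\}$ converges, and $\{x^k\}$ is bounded by (2.3).

The right side of (3.3) now tends to zero. Hence $|x^k-u|\to0$ and $D_h(x^{k+1},x^k)\to0$. It follows that $D_h(u,x^k)=E_k-1-\bar\chi^{-1}|x^k-u|^2$ converges, and that
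$$m\|x^{k+1}-x^k\|^2\le D_h(x^{k+1},x^k)+\bar\chi^{-1}\big(|x^{k+1}-u|+|x^k-u|\big)^2\to0.\qquad\square$$

**Lemma 3.** *If $\|x^{k+1}-x^k\|\to0$, then every weak limit point of $\{x^k\}$ belongs to $X^*$.*

*Proof.* Let $x^{k+1}\rightharpoonup\bar x$ along an index set $\mathfrak K$. Then $\bar x\in C$ by (2-viii). Take any $y\in C$ and $\eta\in(\mathcal Q+\mathcal N_K)(y)$, and consider the midpoint $w=\frac12(\bar x+y)\in C$.

By (2-v) and the compactness of $\Lambda(w)$, there are $w^k\in C^k$ and $p^k\in\mathcal Q^k(w^k)$ such that, along a subsequence of $\mathfrak K$, we have $w^k\rightharpoonup w$ and $p^k\to q\in\mathcal Q(w)$ in norm. Dropping the non-negative $\mathcal B$-term in (3.1) gives
$$\langle p^k+\chi_kg^k,\,x^{k+1}-w^k\rangle\le\delta_k\|x^{k+1}-w^k\|.$$
Here $\delta_k\to0$, and $\chi_kg^k\to0$ in norm by (2-i). In the limit, $\langle q,w-\bar x\rangle\ge0$.

Since $0\in\mathcal N_K(w)$, we have $q\in(\mathcal Q+\mathcal N_K)(w)$. Monotonicity and the identity $y-w=w-\bar x$ now give
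$$\tfrac12\langle\eta,y-\bar x\rangle=\langle\eta,y-w\rangle\ge\langle q,y-w\rangle=\langle q,w-\bar x\rangle\ge0.$$
This holds for every $(y,\eta)$ in the graph of the maximal monotone operator $\mathcal Q+\mathcal N_K$. Therefore $0\in(\mathcal Q+\mathcal N_K)(\bar x)$. $\square$

**Theorem 1** (cf. [9, Theorem 1]). *Suppose that Assumptions 1 and 2 and relation (2.1) hold, and that $\sum_k\delta_k/\chi_k<\infty$.*

*(i) All Problems $(\mathrm P^k)$ have solutions. Every sequence $\{x^k\}$ generated by the GPP-method is bounded, and its weak limit points solve (P).*

*(ii) Suppose in addition that every solution of (P) is approximable, and that*
$$v^k\in K^k,\ \ v^k\rightharpoonup v\quad\Longrightarrow\quad\nabla h(v^k)\rightharpoonup\nabla h(v). \tag{3.4}$$
*Then $\{x^k\}$ converges weakly to some $x^*\in X^*$.*

*(iii) If, in the situation of (ii), also $h(x^k)\to h(x^*)$, then $\|x^k-x^*\|\to0$.*

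*Proof.* Part (i) follows from Lemmas 1–3.

(ii) First we check that (3.4) applies to subsequences of the iterates. Suppose that $x^{k+1}\rightharpoonup u$ along $\mathfrak K$, so that $u\in C$. Put $v^k=x^{k+1}$ for $k\in\mathfrak K$. For the other indices take $v^k=w^k$, where $w^k\rightharpoonup u$ is given by (2-v). Then $v^k\in K^k$ and $v^k\rightharpoonup u$, so $\nabla h(x^{k+1})\rightharpoonup\nabla h(u)$ along $\mathfrak K$.

Let $u$ and $v$ be weak limit points of $\{x^k\}$. Both are solutions by (i), so Lemma 2 applies to both. It shows that $|u-v|\le|x^k-u|+|x^k-v|\to0$, and that
$$D_h(u,x^k)-D_h(v,x^k)=h(u)-h(v)-\langle\nabla h(x^k),u-v\rangle$$
has a limit. Along a subsequence converging weakly to $v$, this limit is $D_h(u,v)\ge0$. Along one converging weakly to $u$, it is $-D_h(v,u)\le0$. Hence $D_h(u,v)=0=|u-v|$, and $u=v$ by (2.3). The bounded sequence $\{x^k\}$ thus has a single weak limit point $x^*$, and it converges weakly to $x^*$.

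(iii) By (2.3), and by Lemma 2 with $u=x^*$,
$$m\|x^k-x^*\|^2\le h(x^k)-h(x^*)-\langle\nabla h(x^*),x^k-x^*\rangle+\bar\chi^{-1}|x^k-x^*|^2\to0.\qquad\square$$

**Remark 1.** The convexity of $C$ already follows from Assumption 2, so (1-i) may be deleted altogether. Indeed, $C^k$ is the domain of the maximal monotone operator in (2-iv), and such a domain has convex closure [3, Théorème 2.2]. Given $a,b\in C$ and $\lambda\in[0,1]$, take $a^k\rightharpoonup a$ and $b^k\rightharpoonup b$ from (2-v). Choose $v^k\in C^k$ within distance $1/k$ of $\lambda a^k+(1-\lambda)b^k$. Then $v^k\rightharpoonup\lambda a+(1-\lambda)b$, and this point lies in $C$ by (2-viii).
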